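# Learning Reach-avoid Supermartingales from Sample Means Takes Exponentially Many Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many counterexamples the learner-verifier method of Žikelić, Lechner, Henzinger and Chatterjee (2023) needs in order to learn a reach-avoid supermartingale (RASM). Their learner replaces each expected value by the mean of $N$ samples, which they justify in the limit $N\to\infty$. We show that for finite $N$ the method can need exponentially many counterexamples, even if it optimizes exactly over all Lipschitz functions and the counterexamples are chosen in the best possible way. The lower bound holds for a general class of systems with rare faults, in every dimension and for every policy. It also holds for the simple random walk, and for logarithmic RASMs. On a scalar system whose RASM decreases by $\epsilon$ per step, the training set must have size $\exp(\Theta(1/(\epsilon N)))$, up to polynomial factors. Conversely, if the probability threshold has constant slack, then $N=\tilde O(1/\epsilon)$ samples make counterexamples unnecessary. This determines the number of samples that the loss needs, up to logarithmic factors.

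## 1 Introduction

A learned controller for a safety-critical stochastic system should come with a proof of correctness. For reach-avoid specifications, Žikelić et al. (2023) obtain such a proof by learning a *reach-avoid supermartingale (RASM)* along with the policy. A learner minimizes a loss over a set of training states, and a verifier either accepts the result or adds a counterexample to that set.

This loop is sound, but little is known about when it stops. The usual explanations for a failure are a small network, a poor optimizer or a coarse verifier. In this work, we exhibit an obstacle that remains when all three are removed.

The obstacle lies in the loss. At each training state, the learner samples $N$ successors and pays a penalty if their mean certificate value has not decreased. Theorem 3 of Žikelić et al. shows that the loss of a verified candidate tends to zero as $N\to\infty$, and their experiments use $N=16$. One might hope that counterexamples repair whatever error a finite $N$ leaves. We show that this repair can have exponential cost.

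**Contributions.** To our knowledge, we give the first lower bounds on the number of counterexamples needed to learn a supermartingale certificate with this loss. In the table, $k$ is the distance from the initial set to the target, and the probability threshold is fixed.

| System | Decrease $\epsilon$ of an explicit RASM | Necessary training set size |
|---|---|---|
| Motion with rare faults | $\Theta(1/k)$ | $e^{\Theta(k/N)}$, up to $\mathrm{poly}(k)$ |
| Random walk, $\pm1$ noise | $\Theta(1/k^2)$ | $e^{\Omega(k/\sqrt N)}$, up to $\mathrm{poly}(k)$ |
| Random walk, triangular noise | $\Theta(1/k^2)$ | $k^{N-o(1)}$ for fixed $N$ |

We complement these bounds by showing that $O(\epsilon^{-1}\log M)$ samples suffice for $M$ training states, given constant slack in the threshold. A direct use of Hoeffding's inequality would require order $\epsilon^{-2}$.

## 2 Related Work

**Neural supermartingales.** The sample-mean loss appears in Lechner et al. (2022) and in the framework of Chatterjee et al. (2023). Badings et al. (2025) observe that high probability thresholds force large Lipschitz constants, and introduce logarithmic RASMs in response. That limitation concerns the verifier's grid. Ours concerns the learner, and our exponential bounds persist for logarithmic RASMs.

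**Converse theorems.** Xue and Ong (2026) and Xue (2026) give conditions under which reach-avoid certificates exist. In our examples, a piecewise linear or quadratic certificate exists, but it does not minimize the loss.

**Biased objectives.** A nonlinear function of a sample mean is biased, as in the double sampling problem of Baird (1995). Hu et al. (2020) bound the bias by $O(N^{-1/2})$ for Lipschitz penalties and prove oracle lower bounds for a fixed objective. Casalaina-Martin et al. (2017) study which statistics a loss with several observations can elicit. These works do not let a verifier reshape the objective. We bound how much reshaping is needed.

**Counterexample-guided learning.** For deterministic systems and linear templates, cutting-plane learners that impose counterexamples as exact constraints need only polynomially many rounds (Ravanbakhsh and Sankaranarayanan 2019). Our results show that sampled penalties behave very differently.

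## 3 Preliminaries

We consider systems $x'=f(x,\pi(x),\omega)$ on a compact set $\mathcal X\subseteq\mathbb R^m$ with the $\ell_1$ norm. The dynamics $f$ and the policy $\pi$ are Lipschitz continuous, and the disturbances $\omega$ are independent and identically distributed. The initial, target and unsafe sets are $\mathcal X_0$, $\mathcal X_t$ and $\mathcal X_u$. We fix $p\in[3/4,1)$ and write $\lambda=1/(1-p)\ge4$. Asymptotic constants may depend on $p$.

**Certificates.** A continuous function $V\ge0$ is an *RASM* if it satisfies the following conditions.

1. *Initial:* $V\le1$ on $\mathcal X_0$.
2. *Safety:* $V\ge\lambda$ on $\mathcal X_u$.
3. *Decrease:* for some $\epsilon>0$, we have $\mathbb E[V(x')]\le V(x)-\epsilon$ at all $x\notin\mathcal X_t$ with $V(x)<\lambda$.

An RASM proves that the target is reached safely with probability at least $p$.

A *candidate* is a pair $(\pi,V)$. The learner represents $V$ by a Lipschitz function $W=\varphi(V)$, whose Lipschitz constant we denote by $L$. Here $\varphi=\mathrm{id}$ for ordinary RASMs and $\varphi=\log$ for logarithmic ones.

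**Verifier.** At the non-target vertices of a grid of mesh $\tau$ where $V<\lambda$, the verifier requires
$$\varphi\big(\mathbb E[V(x')]\big)-W(x)+\eta<0. \tag{1}$$
Žikelić et al. use the margin $\eta=\tau K$, where $K=L(L_f(L_\pi+1)+1)$ and $L_f,L_\pi$ are Lipschitz constants of $f,\pi$.

**Learner.** A *training set* $\mathcal C$ is a finite set of non-target states, each with a real weight of at least $1$. Weights allow repeated counterexamples. Sums over $\mathcal C$ are weighted, and the *size* $M$ is the total weight. For a batch of independent successors $x'_1,\dots,x'_N$ of $x$, let
$$Z_x=\varphi\Big(\frac1N\sum_{j}V(x'_j)\Big)-W(x)+\eta,\qquad \mathcal L_N=\frac1M\sum_{x\in\mathcal C}\mathbb E\big[(Z_x)_+\big].$$
For $\varphi=\mathrm{id}$, this is the expectation of the Decrease loss of Žikelić et al., which is the objective of gradient descent with fresh batches. Their full loss adds penalties for the Initial and Safety conditions and a Lipschitz regularizer.

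**Assumptions.** We study an idealized learner that returns a local minimizer of the full expected loss over all Lipschitz functions $W$, and that uses exact Lipschitz constants. We need only the following property of its output.

**Definition 1 (Stationary candidates).** Let $(\pi,V)$ satisfy the Initial and Safety conditions. It is *stationary* if there is no function $h$ such that, for all small $t>0$, the function $W+th$ is $L$-Lipschitz, defines a candidate satisfying both conditions, and has smaller $\mathcal L_N$ for the same $\pi$ and $\eta$.

An RASM that locally minimizes the full loss is stationary. Indeed, along such a direction $h$ the Initial and Safety penalties stay zero, and neither the regularizer nor $\tau K$ increases. Thus the loop cannot succeed before its training set admits a stationary RASM.

## 4 Theoretical Results

The idea behind our lower bounds is as follows. A penalized batch at $x$ pushes $V(x)$ up and pushes $V$ down at the sampled successors. At a stationary candidate, these forces balance. However, penalized batches are atypical, since they lean away from the target. States nearer to the target therefore receive exponentially less force, and balance requires them to have exponentially less weight. As every training state has weight at least $1$, the total weight must be exponential.

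We make this precise with exponential test functions, as in drift analysis (Hajek 1982). The difficulty is to find one that does not increase $L$. Complete proofs are in the Appendix.

**Systems with rare faults.** We say that a system *has faults* if, from state $x$ under action $u$, it moves into $\mathcal X_u$ with probability $q(x,u)$ and otherwise moves to a nominal state $g(x,u)$. We assume that $g$ is continuous, and choose the unit of length so that $\|g(x,u)-x\|\le1$.

**Theorem 1.** *Consider a system with faults, and let $\varphi\in\{\mathrm{id},\log\}$. Let $B\subseteq\mathcal X_0\setminus\mathcal X_t$ be a closed ball of $\mathbb R^m$ with center $z$ and radius $r\ge4$. Suppose that $q(x,u)\ge q>0$ on $B$, and that $\operatorname{dist}(\mathcal X_0,\mathcal X_u)\log(1/q)\le r/4$.*

*Let $(\pi,V)$ be stationary, with $V$ an RASM. Suppose that (1) holds at all training states in $B$, or that $\eta<q(\lambda-1)$. Then, for every training state $x^*$ with $\|x^*-z\|\le r/4$,*
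$$M\ \ge\ q^N\big(e^{(r-2)/(10N)}-1\big).$$
*If $V(x^*)-V(g(x^*,\pi(x^*)))\le1/N$, then $q^N$ may be replaced by $q$.*

When the verifier's grids are nested, all training states are grid vertices, so acceptance implies (1) at those in $B$. Theorem 1 then applies for every margin, every learned policy and every choice of counterexamples. It also covers the optional auxiliary loss of Žikelić et al. That loss cannot increase when $V$ is raised outside the target, and our proof changes $V$ in no other way.

**The exponent is exact.** Define the *fault chain* by $\mathcal X=[0,k+1]$, $\mathcal X_t=[0,1)$, $\mathcal X_0=[1,k]$ and $\mathcal X_u=\{k+1\}$. The state moves to $k+1$ with probability $q=3/(4\lambda k)$, and otherwise to $\max(x-1,0)$. Let $V^*(x)=4x/(5k)$ on $[0,k]$, extended linearly to $V^*(k+1)=\lambda$. This is an RASM with $\epsilon=4/(5k)-q\lambda=1/(20k)$.

**Proposition 1.** *In the fault chain, let $\varphi=\mathrm{id}$, let $k$ be a large integer, and let $2\le N\le k/5$ and $0\le\eta<q(\lambda-1)$. The least size $M$ of a training set that contains $\{1,\dots,k\}$ and admits a stationary RASM satisfies*
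$$q\big(e^{(k-5)/(20N)}-1\big)\ \le\ M\ \le\ k\,e^{2k/N}.$$
*Moreover, every RASM of this system has $\epsilon<q(\lambda-1)$, so all achievable margins are covered.*

**Random walks.** Rare events are not needed for a lower bound. Let $k$ be a large multiple of $4$ and let $n=\lceil8\lambda k\rceil$. Consider $x'=x+\omega$, clipped to $\mathcal X=[-1,n+1]$, with
$$\mathcal X_t=[-1,0],\qquad \mathcal X_0=[k-1,k+1],\qquad \mathcal X_u=[n,n+1].$$
We take $\omega$ either uniform on $\{-1,1\}$ or with the triangular density $(1-|\omega|)_+$ used in the experiments of Žikelić et al. In both cases,
$$V^*(x)=2\lambda\Big(1-\frac{(n+1-x)^2}{(n+2)^2}\Big)$$
is an RASM with $V^*\le4/5$ on $\mathcal X_0$. It decreases by $\epsilon=\lambda/(6(n+2)^2)$ at all non-target states, because $\mathbb E[(y-\omega)_+^2]-y^2\ge\mathbb E[\omega^2]/2\ge1/12$ for $y\ge0$.

**Theorem 2.** *For $\pm1$ noise, let $\varphi\in\{\mathrm{id},\log\}$, $N\le(k/400)^2$ and $0\le\eta\le1/(400k\sqrt N)$. If a training set contains $\{1,\dots,k\}$ and admits a stationary RASM, then*
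$$M\ \ge\ \frac{e^{k/(100\sqrt N)}}{600\sqrt N}.$$

The proof also shows that (1) at the integers forces $\eta=O(k^{-2})$. Hence the bound on $\eta$ is automatic for accepted candidates once $k/\sqrt N$ is large.

With continuous noise, a candidate can have narrow spikes at the training states, and these invalidate the proof of Theorem 2. We show that such spikes help only on batches in which all $N$ samples hit them.

**Theorem 3.** *For triangular noise and $\varphi=\mathrm{id}$, there are constants $c,C>0$ with the following property. Let $k\ge CN^6\log k$ and $0\le\eta\le c/(k\sqrt N)$. Suppose that an RASM with Lipschitz constant $L$ is stationary, and that every point of $[1,k]$ lies within $c/(Lk\sqrt N)$ of a training state. Then*
$$M\ \ge\ \Big(\frac{k}{CN^4\log k}\Big)^{N}.$$

The last hypothesis holds whenever $\mathcal C$ contains the grid whose mesh defines $\eta=\tau K$. For $N=16$, the bound is $k^{16-o(1)}$, although $V^*$ satisfies (1) on a grid of $O(k^2)$ points.

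## 5 Learning with Enough Samples

We now show that the obstacle disappears once $N$ slightly exceeds $1/\epsilon$. The idea is to use the slack in the Initial condition to bend the certificate into a concave function of itself. This adds a decrease proportional to the variance at each state.

**Theorem 4.** *Consider any system, and let $\varphi=\mathrm{id}$ and $M\ge2$. Suppose that $V^*:\mathcal X\to[0,2\lambda]$ is at most $4/5$ on $\mathcal X_0$ and at least $\lambda$ on $\mathcal X_u$. Suppose that under a policy $\pi^*$ it decreases in expectation by at least $\epsilon$ at every training state. Let*
$$\eta=\frac\epsilon8,\qquad N\ge\frac{64\lambda}{\epsilon}\log(2M),\qquad V^\circ=\frac54V^*-\frac{(V^*)^2}{4\lambda}.$$
*Then every candidate whose loss $\mathcal L_N$ is at most that of $(\pi^*,V^\circ)$ decreases in expectation by at least $\epsilon/16$ at every training state.*

The function $V^\circ$ satisfies the Initial and Safety conditions, and its Lipschitz constant is at most $5/4$ times that of $V^*$. Suppose that the learner minimizes $\mathcal L_N$ subject to these two conditions and to Lipschitz bounds that admit $(\pi^*,V^\circ)$. If $\mathcal C$ is a grid of the non-target states with $\tau K<\epsilon/16$, then every minimizer is an RASM, because the expected decrease is a $K$-Lipschitz function of the state. No counterexample is needed.

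**The threshold.** These constrained minimizers are stationary, so our lower bounds apply to the same learner with the same margin. For training sets of size polynomial in $1/\epsilon$, we obtain the following.

- $N=O(\epsilon^{-1}\log\epsilon^{-1})$ suffices for all three examples.
- $N=\Omega(\epsilon^{-1}/\log\epsilon^{-1})$ is necessary for the fault chain.
- $N=\Omega(\epsilon^{-1}/\log^2\epsilon^{-1})$ is necessary for the $\pm1$ walk.

## 6 Conclusion

In the worst case, the sample-mean loss needs $\tilde\Theta(1/\epsilon)$ samples per state to learn an RASM with constant slack. With far fewer samples, counterexamples compensate only at exponential cost.

Our bounds concern converged training over an unrestricted function class. They do not exclude success through early stopping or a fortunate architecture, and Theorems 2 and 3 do not cover the optional auxiliary loss. For triangular noise, we have not determined the exact growth of $M$. A natural next step is to study unbiased alternatives, such as double sampling with a learned slack variable.

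# Appendix

## A Perturbing a Candidate

**Admissible directions.** Let $\sigma(x,y)=L\|x-y\|+W(x)-W(y)\ge0$. Call $h$ *admissible* if $h(y)-h(x)\le\Gamma\sigma(x,y)$ for some $\Gamma>0$ and all $x,y$. Then $W+th$ is $L$-Lipschitz for $0\le t\le1/\Gamma$. Directly from the definition, the following functions are admissible:

- $F-W/L$, for every $1$-Lipschitz function $F$;
- sums of admissible functions;
- nondecreasing, locally Lipschitz functions of an admissible function.

**The derivative of the loss.** For a batch at $x$, let $a_j=1/N$ if $\varphi=\mathrm{id}$, and let $a_j=V(x'_j)/\sum_iV(x'_i)$ if $\varphi=\log$. Define
$$\Delta_xh=\sum_ja_j\big(h(x'_j)-h(x)\big),\qquad A_x=\{Z_x>0\}\cup\{Z_x=0,\ \Delta_xh>0\}.$$
The derivative of $Z_x$ along $W+th$ at $t=0$ is $\Delta_xh$. By dominated convergence, the right derivative of $\mathbb E[(Z_x)_+]$ is $\mathbb E[\mathbf 1_{A_x}\Delta_xh]$. We call this the *contribution* of $x$.

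Suppose that the candidate is stationary, that $h\ge0$ is admissible, and that $W+th$ satisfies the Initial condition for small $t$. Then
$$\sum_{x\in\mathcal C}\mathbb E[\mathbf 1_{A_x}\Delta_xh]\ \ge\ 0. \tag{2}$$
We also have $\Delta_xW\ge Z_x-\eta$. This is an equality for $\varphi=\mathrm{id}$, and follows from the convexity of $v\log v$ for $\varphi=\log$. Hence
$$\Delta_xW\ge-\eta\quad\text{on }A_x. \tag{3}$$

**Facts about the walks.** Let $\bar\omega$ be the mean disturbance in a batch. For both noise distributions, $\mathbb E[\bar\omega^4]\le3\,\mathbb E[\bar\omega^2]^2$, so Hölder's inequality gives $\mathbb E|\bar\omega|\ge(\mathbb E[\bar\omega^2]/3)^{1/2}$. Thus $\mathbb E[\bar\omega_+]\ge0.28/\sqrt N$ for $\pm1$ noise, and $\mathbb E[\bar\omega_+]\ge0.11/\sqrt N$ for triangular noise.

We write $\delta=(\lambda-1)/(n+1)\ge1/(11k)$. We also use $e^y-1\le y+y^2$ for $|y|\le1$.

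## B Proof of Theorem 1

Write $G(x)=g(x,\pi(x))$.

**Penalized batches contain a fault.** For $x\in B$ with fault probability $q_x$, we have
$$1\ge V(x)>(1-q_x)V(G(x))+q_x\lambda.$$
It follows that $V(x)\ge q\lambda$, that $V(G(x))<1$, and that $V(x)-V(G(x))>q(\lambda-1)$. Since $\varphi'\ge1$ on $(0,1]$, the last inequality also holds for $W$.

Thus a batch without faults has $Z_x<0$ if $\eta<q(\lambda-1)$. The same is true if (1) holds at $x$, because $V(G(x))\le\mathbb E[V(x')]$. At every training state in $B$, each batch in $A_x$ therefore contains a fault. Faults have larger values of $V$ than $G(x)$, so their weights $a_j$ sum to at least $1/N$.

**The direction.** On $B$ we have $q\lambda\le V\le1$. Hence $q\le1/4$, and $W$ varies by at most $\log(1/q)$ on $B$. Also $L\ge1/\operatorname{dist}(\mathcal X_0,\mathcal X_u)$, since $\varphi(\lambda)-\varphi(1)\ge1$. Therefore $W/L$ varies by at most $r/4$ on $B$.

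Define $\theta$ by $e^{2\theta}=1+1/(2N)$. On $B$, set
$$\zeta(x)=\frac r2-1-\|x-x^*\|+\frac{W(x^*)-W(x)}L,\qquad h=(e^{\theta\zeta}-1)_+.$$
If $\|x-z\|\ge r-1$, then $\|x-x^*\|\ge3r/4-1$, so $h(x)=0$. Extend $h$ by zero outside $B$.

The function $h$ is admissible on $B$. A segment from a point of $B$ to a point outside $B$ crosses the boundary of $B$, where $h=0$. Splitting the segment there shows that $W+th$ is $L$-Lipschitz on all of $\mathcal X$ for small $t$.

To check the Initial condition, let $\|y-z\|\le r-1$. The continuous map $x\mapsto y+x-G(x)$ sends the unit ball around $y$ into itself. By Brouwer's fixed point theorem, $y=G(x)$ for some $x\in B$, and so $V(y)<1$. By compactness, the Initial condition is preserved for small $t$. Thus (2) applies.

**The contributions.** A state outside $B$ contributes zero, since $h$ vanishes there and at all of its successors. For $x\in B$, a nominal step raises $\zeta$ by at most $2$, so $h(G(x))+1\le e^{2\theta}(h(x)+1)$. A fault leads to a state with $h=0$. On $A_x$, therefore,
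$$\Delta_xh\le\Big(1-\frac1N\Big)\Big(\Big(1+\frac1{2N}\Big)h(x)+\frac1{2N}\Big)-h(x)\le\frac{1-h(x)}{2N}.$$
By (2), we obtain $M\ge\mathbb P[A_{x^*}]\,h(x^*)$. Moreover,
$$h(x^*)+1=\Big(1+\frac1{2N}\Big)^{(r-2)/4}\ge e^{(r-2)/(10N)}.$$

A batch of $N$ faults has $Z_{x^*}>0$, so $\mathbb P[A_{x^*}]\ge q^N$. If $V(x^*)-V(G(x^*))\le1/N$, then every batch with a fault has mean value at least $V(x^*)+(\lambda-2)/N$. In that case $\mathbb P[A_{x^*}]\ge q$. ∎

## C Proof of Proposition 1

For any RASM and $x\in\{1,\dots,k\}$, the Decrease condition gives $V(x)-V(x-1)\ge\epsilon+q(\lambda-1)$. These drops sum to at most $1$. Since $q(\lambda-1)=3p/(4k)>1/(2k)$, we obtain $\epsilon<q(\lambda-1)$.

For the lower bound, apply Theorem 1 with $B=[1,k]$ and $r=(k-1)/2$. At least $k/5$ integers lie within $r/4$ of the center, so one of them has a drop of at most $5/k\le1/N$.

For the upper bound, let $P=1-(1-q)^N$, and give $x\in\{1,\dots,k\}$ the weight $m_x=(1-q/P)^{1-x}$. Since $Nq\le3/16$, we have $P\ge0.9Nq$. With $N\ge2$, this gives $(1-q/P)^{-1}\le e^{2/N}$, so $M\le ke^{2k/N}$.

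Let $E_x$ be the event that the batch at $x$ contains a fault. For every candidate,
$$\mathbb E[(Z_x)_+]\ge\mathbb E[\mathbf 1_{E_x}Z_x]=(P-q)V(x-1)+qV(k+1)-PV(x)+P\eta.$$
Since $m_x(P-q)=m_{x-1}P$, the weighted sum telescopes:
$$M\mathcal L_N\ge(P-q)V(0)+qMV(k+1)-Pm_kV(k)+MP\eta.$$
Under the Initial and Safety conditions, the right side is at least $qM\lambda-Pm_k+MP\eta$.

Now take $V(x)=x/k$ on $[0,k]$, extended linearly to $V(k+1)=\lambda$. This is an RASM, and it has $Z_x>0$ exactly on $E_x$. It attains the lower bound, so it is stationary. ∎

## D Proof of Theorem 2

**The shape of an RASM.** Let $d(x)=V(x+1)-V(x)$. The Decrease condition gives $d(x)<d(x-1)$ whenever $0<x<n$ and $V(x)<\lambda$.

Suppose that $x>-1$ and $V(x)\le1$. Along $x,x+1,\dots$, the value reaches $\lambda$ within $n+1$ steps, and the increments decrease until then. Hence $d(x)\ge\delta$. If $x>0$, this also gives $V(x-1)<V(x)$. By induction downwards from $\mathcal X_0$, we obtain $V\le1$ and $d\ge\delta$ on $(-1,k+1]$. In particular, $L\ge\delta$.

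The numbers $d(0),\dots,d(k)$ are positive and decreasing, and their sum is at most $1$. Thus $d(k/4)\le4/k$, and some integer $x^*\in(k/4,k/2]$ satisfies
$$d(x^*-1)-d(x^*)\le16/k^2.$$
The expected decrease at $x^*$ is at most $8/k^2$, and $V(x^*)\ge1/44$. So (1) at $x^*$ forces $\eta=O(k^{-2})$ for both choices of $\varphi$, as claimed after the theorem.

**Penalized batches lean away from the target.** Let
$$\theta=\frac1{40\sqrt N},\qquad\zeta(x)=k-1-x+\frac{W(k-1)-W(x)}L,\qquad h=(e^{\theta\zeta}-1)_+.$$
The function $\zeta$ is nonincreasing and $2$-Lipschitz. The function $h$ is admissible and vanishes on $[k-1,n+1]$, so (2) applies.

Fix a training state $x\in(0,k-2]$. For any batch,
$$\frac1N\sum_jV(x'_j)-V(x)=d(x)\bar\omega-\frac{1-\bar\omega}2\big(d(x-1)-d(x)\big). \tag{4}$$
On $A_x$, the left side is at least $-\eta$. For $\varphi=\log$, this uses $e^{-\eta}V(x)\ge V(x)-\eta$. Hence $A_x\subseteq\{\bar\omega\ge-\eta/\delta\}$.

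Both $Z_x$ and $\Delta_xh$ are functions of $\bar\omega$, and $Z_x$ is strictly increasing. So $A_x$ is an upper tail event of $\bar\omega$. If it is nonempty, then
$$\mathbb E[\bar\omega\mid A_x]\ge\mathbb E[\bar\omega\mid\bar\omega\ge-\eta/\delta]\ge\mathbb E[\bar\omega_+]-\eta/\delta.$$

Since $V(x+1)>V(x-1)$, we have $\sum_ja_j\omega_j\ge\bar\omega$. By (3), it follows that $\Delta_x\zeta\le-\bar\omega+\eta/\delta$ on $A_x$. As $\eta/\delta\le0.03/\sqrt N$, we get $\mathbb E[\Delta_x\zeta\mid A_x]\le-0.2/\sqrt N=-8\theta$. Since $\zeta\ge0$ at $x$ and at both successors, the contribution of $x$ is at most
$$e^{\theta\zeta(x)}\,\mathbb E\big[\mathbf 1_{A_x}(\theta\Delta_x\zeta+4\theta^2)\big]\le-4\theta^2\,\mathbb P[A_x]\,e^{\theta\zeta(x)}.$$

**Summation.** A state $x>k-2$ contributes at most $h(k-3)\le e^{4\theta}-1\le5\theta$.

At $x^*$, the right side of (4) is positive whenever $\bar\omega>1/(2\sqrt N)$, since then $\delta\bar\omega>200/(11k^2)$. By the Paley–Zygmund inequality for $\bar\omega^2$ and symmetry, this event has probability at least $3/32$. Also $\zeta(x^*)\ge k/2-1$. Thus (2) gives
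$$5\theta M\ge\tfrac38\,\theta^2e^{\theta(k/2-1)},$$
which implies the theorem. ∎

## E Proof of Theorem 3

Set
$$\theta=\frac{1}{1000N^{5/2}},\qquad H=\frac{N\log k}{\theta},\qquad \ell=C_0H,\qquad\beta=\frac{2\ell}{k^2},\qquad b=\frac{\delta}{100\sqrt N},\qquad\nu=\frac{61\beta}b,$$
where $C_0$ is a large constant. Then $1/k\le\nu=O(N^4\log k/k)$. By taking $C$ large, we make $N^{3/2}\nu$, and hence $\beta/b$, as small as needed. By taking $c$ small, we ensure that $c/(k\sqrt N)\le b/4$.

**Step 1: A concave approximation.** Extend $\tilde V=\min(V,\lambda)$ to $\mathbb R$ by constants. Let $\rho(x)=(1-|x|)_+$ and $s=\tilde V-\rho*\tilde V$. Then $|s|\le\lambda$, and the Decrease condition gives $s\ge0$ on $(0,\infty)$.

The probability density $\kappa(x)=2(1-|x|)_+^3$ satisfies $\kappa''=12(\rho-\delta_0)$, where $\delta_0$ is the Dirac mass. Thus $\Lambda=\kappa*\tilde V$ satisfies $\Lambda''=-12s$ and is concave on $(0,\infty)$. We have $\Lambda\ge0$, $\Lambda(k)\le1$ and $\Lambda(n+1)=\lambda$. Therefore $\delta\le\Lambda'\le2/k$ on $[k/2,k]$, and $\int_{k/2}^ks\le1/(6k)$.

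The Fourier transforms of these densities are $\hat\rho(t)=2(1-\cos t)/t^2$ and $\hat\kappa(t)=12(1-\hat\rho(t))/t^2$. Define $\hat\gamma=(\hat\rho-\hat\kappa)/(1-\hat\rho)$. The only real zero of the denominator is a double zero at $0$, which the numerator cancels. Hence $\hat\gamma$ is analytic and $O(1/(1+|t|^2))$ in a strip around the real axis. Shifting the inversion contour shows that $\gamma$ is bounded and decays exponentially. The identity $1-\hat\kappa=(1+\hat\gamma)(1-\hat\rho)$ now gives
$$\tilde V=\Lambda+s+\gamma*s.$$

**Step 2: An almost affine stretch.** By averaging, some interval $I\subseteq[k/2,k-1]$ of length $3\ell$ has $\int_Is\le\beta$. Let $x_1$ be its center, let $J$ be its middle third, and let $J^+$ be the $1$-neighborhood of $J$. On $I$, the slope $\Lambda'$ varies by at most $12\beta$. On $J^+$, we have $\gamma*s=O(\beta)$, because $\ell\ge C_0\log k$.

Put $w=V-\rho*\tilde V=s+(V-\tilde V)\ge0$. We claim that
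$$V=\Lambda+w+O(\beta)\ \text{ on }J,\qquad\int_Jw\le3\beta. \tag{5}$$
The first statement follows from Step 1. For the second, a point of $J^+$ with $V\ge\lambda$ has $s\ge1$, so these points have measure at most $\beta$. At the other points, the Decrease condition gives $s\ge\rho*(V-\tilde V)$. Integrating over them yields $\beta\ge(1-\beta)\int_J(V-\tilde V)$, which proves (5).

The function $w$ is $2L$-Lipschitz, and $L\ge\delta>12\beta$. So (5) forces $w\le L$, and thus $|V-\Lambda|\le2L$, on $J$.

**Step 3: Isolating the spikes.** Let $Y=\{y\in J:w(y)\ge b\}$. We construct an admissible $\chi:\mathcal X\to[0,1]$ that equals $1$ on $Y$ and is positive on a subset of $J$ of measure at most $\nu$. If $Y$ is empty, take $\chi=0$.

Otherwise, let $\sigma_Y(x)=\min_{y\in Y}\sigma(x,y)$ and $S=\{x\in J:\sigma_Y(x)=0\}$. Let $E=\{x\in J:w(x)\ge b/4\}$. By (5), its measure satisfies $|E|\le12\beta/b<1/2$.

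For $x\in S\setminus Y$, there is $y\in Y$ with $V(y)-V(x)=L|y-x|$, so $V$ is affine between $x$ and $y$. Consider any subsegment that ends at $y$ and has length at most $1$. On it, $w$ is within $O(\beta)$ of an affine function. As $w\ge0$ and $w(y)\ge b$, the half nearer to $y$ lies in $E$. Since $|E|<1/2$, this forces $|x-y|<1$, and half of the whole segment lies in $E$.

A union of intervals that are each half filled by $E$ has measure at most $4|E|$. This holds because any finite family of intervals has a subfamily with the same union that covers each point at most twice. Since $Y\subseteq E$, we get $|S|\le5|E|\le60\beta/b$.

Now take $\chi=(1-\Gamma\sigma_Y)_+$. It is admissible, because $-\sigma_Y/L$ has the form $F-V/L$ with $F$ being $1$-Lipschitz. As $\Gamma\to\infty$, the set $J\cap\{\chi>0\}$ decreases to $S$. So a large $\Gamma$ has the required properties.

**Step 4: The direction.** Let
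$$\zeta_0(x)=x_1-x+\frac{V(x_1)-V(x)}L,\qquad\zeta=\zeta_0+3N\chi.$$
One transition changes $\zeta$ by at most $5N$. The function $\zeta_0$ is nonincreasing and $2$-Lipschitz. By Step 2, it satisfies $\zeta_0(x)-\zeta_0(y)\ge y-x-4$ for $x<y$ in $J$. Thus all states with $0\le\zeta\le2H$, together with their successors, lie in $J$.

The interval $\{H+1\le\zeta_0\le H+3\}$ has length at least $1$, so it contains a point with $w\le3\beta$. A nearest training state $x^*$ is within $b/(4L)$ of that point. Therefore $w(x^*)<b$ and $H\le\zeta(x^*)\le2H$. Define
$$Q=e^{\theta\zeta(x^*)}\ge k^N,\qquad h=\min\big\{(e^{\theta\zeta}-1)_+,\ Q-1\big\}.$$
This function is admissible and vanishes on $\mathcal X_0$, so (2) applies.

**Step 5: The contributions.** A state with $\zeta>\zeta(x^*)$ contributes at most $0$, since $h$ is maximal there. A state with $\zeta<5N$ contributes at most $e^{10N\theta}-1\le1$. Every other training state $x$ satisfies
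$$\Delta_xh\le\theta e^{\theta\zeta(x)}\big(\Delta_x\zeta+25N^2\theta\big)=\theta e^{\theta\zeta(x)}\Big(\Delta_x\zeta+\frac1{40\sqrt N}\Big). \tag{6}$$
We distinguish two cases.

1. *Suppose that $x\in Y$.* If some successor in the batch has $\chi=0$, then $\Delta_x\zeta\le2-3=-1$, so (6) is negative. The remaining batches have probability at most $\nu^N$, because $\rho\le1$. Hence $x$ contributes at most $\nu^NQ$.

2. *Suppose that $x\notin Y$.* By (5), we have $Z_x=\Lambda'(x)\bar\omega+R$, where $\mathbb E|R|\le b+\eta+O(\beta)\le2b$. Whenever exactly one of the events $A_x$ and $\{\bar\omega>0\}$ occurs, we have $\delta|\bar\omega|\le|R|$. Therefore
$$\mathbb E[\mathbf 1_{A_x}\bar\omega]\ge\mathbb E[\bar\omega_+]-2b/\delta\ge0.09/\sqrt N.$$
By (3) and Step 3,
$$\mathbb E[\mathbf 1_{A_x}\Delta_x\zeta]\le-\frac{0.09}{\sqrt N}+\frac\eta\delta+3N\nu\le-\frac1{20\sqrt N}.$$
By (6), $x$ contributes at most $-\theta e^{\theta\zeta(x)}/(40\sqrt N)$.

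The state $x^*$ falls under the second case. Thus (2) gives
$$M(1+\nu^NQ)\ge\frac{\theta Q}{40\sqrt N}.$$
Since $\nu^NQ\ge1$, we conclude that $M\ge\nu^{-N}/(80000N^3)$. This implies the theorem. ∎

## F Proof of Theorem 4

Write $V^\circ=\psi(V^*)$, where $\psi(v)=5v/4-v^2/(4\lambda)$. On $[0,2\lambda]$, we have $1/4\le\psi'\le5/4$. Fix a training state $x$ and let $D=V^*(x')-V^*(x)$. Then
$$V^\circ(x')-V^\circ(x)=\psi'(V^*(x))\,D-\frac{D^2}{4\lambda}.$$

Set $t=1/(8\lambda)$ and $y=t\psi'(V^*(x))D$. Then $|y|\le5/16$ and $y^2\le tD^2/(4\lambda)$. We use the inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$, as in Cesa-Bianchi et al. (2007). It gives
$$\mathbb E\big[e^{t(V^\circ(x')-V^\circ(x))}\big]\le1+\mathbb E[y]\le e^{-t\epsilon/4}.$$

By independence and the choice $\eta=\epsilon/8$, the candidate $(\pi^*,V^\circ)$ satisfies
$$\mathbb E[(Z_x)_+]\le\frac{\mathbb E[e^{NtZ_x}]}{Nt}\le\frac{8\lambda}N\,e^{-N\epsilon/(64\lambda)}\le\frac\eta{2M}.$$
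Its loss is therefore at most $\eta/(2M)$.

Now let $(\pi,V)$ have no larger loss. Every training state has weight at least $1$, so Jensen's inequality gives
$$\mathbb E[V(x')]-V(x)+\eta\le\mathbb E[(Z_x)_+]\le M\mathcal L_N\le\eta/2.$$
Hence $V$ decreases in expectation by at least $\eta/2=\epsilon/16$ at every training state. ∎
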